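# Sharp Limits of Hindsight Certificates for Truckload Bid Acceptance: A $2^M$ Prophet Inequality for Relocating Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A truck that moves only by carrying loads must commit to a market before it knows which loads will leave that market. Chandrasekaran (2026a) certifies acceptance policies for such trucks against a Lagrangian bound computed in hindsight, and gives an instance on which the bound is at least 8.5% loose. We determine how much a certificate of this kind can guarantee on $M$ markets, when tenders are independent and rewards are nonnegative.

Without binding clocks, the worst-case ratio of the expected hindsight bound to the best online value is exactly $2^M$ for one truck. For a fleet of any size it lies between $2^M$ and $2^M+M$, with no dependence on the horizon. If loads cannot overtake one another, the one-truck ratio is exactly the Fibonacci number $F_{M+2}$. With hours-of-service (HOS) clocks it is unbounded on two markets. The lower bounds apply to every policy and every hindsight bound.

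A bound that does not see the future does exponentially better. We give an online policy that earns a $1/(M+1)$ fraction of the non-anticipative Lagrangian bound, clocks included. Under 11/14/10 clocks, no policy can guarantee more than $1/(M-1)$ of that bound when $M-1$ is a prime power.

## 1 Introduction

A carrier that accepts a load also chooses where a truck will stand next. If no outbound freight appears there, the truck is stranded. A planner who sees the whole tender stream avoids this risk, and a dispatcher cannot.

Chandrasekaran (2026a) evaluates real-time policies by dividing their profit by a Lagrangian bound on what that planner could earn. The certificate is always valid. On the FreightBidBench benchmark (Chandrasekaran, 2026b) it reads about 60%, even for rollout. That paper attributes most of the shortfall to the relaxed coupling between trucks, exhibits a kernel with ratio at least $89/82$, and proposes tightening the bound.

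We ask how far this program can go: **with the best policy and the best bound, what fraction can be certified?**

1. **The limit of hindsight certificates (§4–5).** The answer is governed by the number of markets. Theorems 2 and 3 give the following worst-case ratios of expected hindsight bound to online optimum, where $F_1=F_2=1$.

   | setting | worst-case ratio |
   |---|---|
   | one truck, no clocks | exactly $2^M$ |
   | any fleet, no clocks | between $2^M$ and $2^M+M$ |
   | one truck, no clocks, no overtaking | exactly $F_{M+2}=2,3,5,8,\dots$ |
   | one truck, 11/14/10 clocks, two markets | unbounded |

   The Lagrangian bound equals the hindsight optimum on all the lower-bound instances, so tightening it cannot help.

2. **An exponentially better certificate (§3).** If each relaxed truck must act without foresight, the resulting bound is within a factor $M+1$ of an explicit online policy (Theorem 1). The reason is that any load of a chain, however long the chain, depends on at most $M$ of its loads.

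3. **Limits of the relaxation (§6).** The coupling slack is at most a factor $M+1$ on every realized instance. It reaches $M-1$ under 11/14/10 clocks whenever $M-1$ is a prime power (Theorem 4).

### 1.1 Related work

**Prophet inequalities and reusable resources.** The factor 2 for optimal stopping is due to Krengel and Sucheston (1978). It persists for resources that return unchanged after use (Dickerson et al., 2018; Rusmevichientong et al., 2020), which is our case $M=1$. We borrow two standard devices from this literature: splitting a reward into a threshold and a surplus, and offering a sure option before a long shot.

**Prophet inequalities with state.** The closest result is that of Cristi and Oren (2024). They select a path in an acyclic graph with random edge values and obtain a ratio linear in the graph's width. Jia et al. (2023) obtain horizon-free ratios in Markov chains when the initial state can be chosen. Merlis et al. (2024) quantify reward lookahead in general Markov decision processes, where the ratios depend on the horizon. In our model the start is fixed and the *availability* of each move is random. This is what makes the ratio exponential.

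**Relocating resources.** Banerjee et al. (2022) and Elmachtoub and Shi (2026) prove steady-state guarantees for static vehicle-sharing policies. Balseiro et al. (2021) analyze Lagrangian policies in large networks. Our guarantees concern finite horizons with arbitrarily time-varying demand.

**Relaxations and rounding.** The non-anticipative Lagrangian is classical (Hawkins, 2003; Adelman and Mersereau, 2008), and hindsight bounds are information relaxations (Brown et al., 2010). Our policy combines random priorities, as in Adamczyk and Włodarczyk (2018), with simulated copies of the resources, as in Hong et al. (2023). Guarantees of $1/(L+1)$ are known for bundles of at most $L$ items (see Ma et al., 2024). Lemma 1 lets the number of markets replace the bundle size. Section 6 combines the hypergraphs of Füredi (1981) and Chan and Lau (2012) with a numerical encoding in the style of Garey and Johnson (1979).

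## 2 Model

### 2.1 Resources, requests, and relocation

There are $M$ markets, $K$ trucks, and $N$ potential loads, revealed in index order. Load $i$ has origin $o_i$, destination $\delta_i$, and reward $r_i\ge0$. It is tendered with probability $p_i\in(0,1]$, independently of the others. Let $\xi_i$ indicate that it is tendered.

A *chain* of truck $k$ is an increasing sequence of loads that forms a walk from the truck's initial market. Appointment windows and clocks determine a family $\mathcal C_k$ of feasible chains, which contains the empty chain and is closed under prefixes. The 11/14/10 clocks allow 11 hours of driving and 14 hours of duty between 10-hour rests.

**Assumption 1 (Waiting is allowed).** Deleting from a feasible chain a consecutive block of loads that starts and ends in the same market leaves a feasible chain.

We assume this throughout. It holds under windows and HOS clocks whenever drivers may choose when to rest: keep the timetable, and replace the deleted work by waiting.

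An instance is *clock-free* if each load has a fixed tender time and completion time, and any truck idle at its origin can serve it. This is the setting of condition (A2) in Chandrasekaran (2026a), except that occupation times may differ between loads on a lane.

In such an instance we measure time by load indices. Truck $k$ starts in a state $x_k=(m,\tau)$, meaning that it is idle in market $m$ from time $\tau\in\{1,\dots,N+1\}$. A truck in state $(m,\tau)$ can serve load $i$ iff $m=o_i$ and $\tau\le i$. Its state then becomes $(\delta_i,e_i)$, where $i<e_i\le N+1$.

There is *no overtaking* if $i<j$ and $\delta_i=\delta_j$ imply $e_i\le e_j$. Equal occupation times are an example.

### 2.2 Joint control problem

A policy knows all the data except the future values of $\xi$. It assigns each tendered load irrevocably to at most one truck, keeping every chain feasible. Write $V^{\rm on}$ for the largest expected reward of a policy, and $V^\star(\xi)$ for the hindsight optimum.

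### 2.3 Two Lagrangian bounds

Let $\mathcal C_k(\xi)$ be the feasible chains that use only tendered loads. The *hindsight bound* of Chandrasekaran (2026a), at its best prices, is

$$
L^\star(\xi)=\min_{\mu\ge0}\Big\{\sum_i\xi_i\mu_i+\sum_k\max_{C\in\mathcal C_k(\xi)}\sum_{i\in C}(r_i-\mu_i)\Big\}.\tag{1}
$$

Weak duality gives $V^\star\le L^\star$. Equality holds for one truck, by taking $\mu=0$.

A *solo rule* for truck $k$ decides whether to bid on load $i$ using $\xi_1,\dots,\xi_{i-1}$ and private randomness. It bids only on loads it can serve, and it serves every tendered load on which it bids. If it bids on $i$ with probability $q_{ki}$, it serves $i$ with probability $p_iq_{ki}$. There are finitely many deterministic rules, so the attainable vectors $q_k$ form a polytope $\mathcal P_k$.

The *causal bound* is $\bar L=\min_{\lambda\ge0}\bar L(\lambda)$, where

$$
\bar L(\lambda)=\sum_ip_i\lambda_i+\sum_k\max_{q_k\in\mathcal P_k}\sum_ip_iq_{ki}(r_i-\lambda_i).
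$$

Linear programming duality gives

$$
\bar L=\max\Big\{\sum_{k,i}p_ir_iq_{ki}\;:\;q_k\in\mathcal P_k\ \ \forall k,\quad\sum_kq_{ki}\le1\ \ \forall i\Big\}.\tag{2}
$$

A fleet policy yields a feasible point of (2): truck $k$ bids on $i$ when it would be assigned $i$ if $i$ were tendered. Hence $V^{\rm on}\le\bar L$. When every $p_i=1$, we have $\bar L=L^\star$ and $V^{\rm on}=V^\star$.

## 3 The Shadow Policy

### 3.1 Policy

Fix solo rules that attain (2). Give each truck $k$ a *shadow*, a simulated truck that runs rule $k$ on its own tender stream $\xi^k$ with independent private randomness. Draw independent priorities $U_k$, uniform on $[0,1]$. Process each potential load $i$ as follows.

*Step 1: find the owner.* Among the shadows that bid on $i$, the one with the smallest $U_k$ *owns* $i$. If none bids, there is no owner.

*Step 2: advance the shadows.* For the owner, set $\xi^k_i=\xi_i$. For every other shadow, draw $\xi^k_i$ as a fresh Bernoulli$(p_i)$ variable. Each shadow then follows its rule, ignoring the others.

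*Step 3: decide.* If $i$ is tendered and the owner's real truck has current market $o_i$, assign $i$ to that truck. Otherwise reject. A truck's current market is the endpoint of its chain so far.

### 3.2 Certified gap

**Theorem 1 (Causal certificate).** *The shadow policy is feasible and earns at least $\bar L/(M+1)$ in expectation. Hence*
$$V^{\rm on}\le\bar L\le(M+1)V^{\rm on}.$$
*Moreover, $L^\star(\xi)\le(M+1)V^\star(\xi)$ for every $\xi$.*

Suppose a shadow serves load $i$. Cut its chain just after $i$, and let $D$ contain the last departure from each market in the part that remains. We call $D$ the set of *last exits*. It contains $i$ and has at most $M$ elements.

**Lemma 1 (Last exits).** *The real truck's chain is always feasible. If its shadow owns every load in $D$, the real truck serves $i$.*

*Proof.* *Step 1 (feasibility).* Every load that the real truck serves is also served by its shadow. Between two consecutive real loads, the shadow walks from the real truck's market back to that market. The same holds before the first real load. So the real chain is a prefix of the shadow's chain with closed blocks deleted, and Assumption 1 applies.

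*Step 2 (service).* Let the shadow's chain be $i_1,\dots,i_n=i$. Let $i_a$ be the last of these loads that the real truck serves, with $a=0$ if there is none. Suppose $a<n$.

After $i_a$, the real truck stays in the market $m$ from which $i_{a+1}$ departs. The last exit from $m$ is therefore some $i_b$ with $b>a$. The shadow owns and serves $i_b$, so that load is tendered in the real stream. The real truck is in $m$ and is assigned $i_b$. This contradicts the choice of $a$. ∎

*Proof of Theorem 1.* *Step 1 (independence).* Condition on the priorities, the private randomness, and everything before load $i$. This fixes the owner of $i$. Whoever the owner is, $\xi_i^1,\dots,\xi_i^K$ are independent Bernoulli$(p_i)$ variables. So the streams $\xi^k$ are mutually independent, each has the law of $\xi$, and they are independent of the priorities and private randomness. The shadows' runs are thus independent of one another and of the priorities.

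*Step 2 (ownership).* Condition on the run of shadow $k$ and on $U_k=u$. Fix a load it serves, with last exits $D$. For $l\ne k$, let $c_l$ be the probability that shadow $l$ bids on some load in $D$. By (2),
$$\sum_{l\ne k}c_l\le\sum_{j\in D}\sum_{l\neq k}q_{lj}\le M.$$
Shadow $k$ bids on every load of $D$. It owns all of them with probability
$$\prod_{l\ne k}(1-uc_l)\ \ge\ \prod_{l\ne k}(1-u)^{c_l}\ \ge\ (1-u)^M.$$
The first inequality is Bernoulli's, for exponents in $[0,1]$.

*Step 3 (sum up).* We have $\int_0^1(1-u)^Mdu=1/(M+1)$. By Lemma 1, each load served by a shadow is served by its real truck with at least this conditional probability. Rewards are nonnegative, and the shadows earn $\bar L$ in expectation. This proves the first claim. For the last claim, apply the first to the deterministic instance consisting of the tendered loads. ∎

## 4 Certified Gaps in Hindsight

**Theorem 2 (Prophet inequality for relocating resources).** *On a clock-free instance with $M$ markets:*

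*(a) for one truck, $\mathbb E L^\star\le2^M\,V^{\rm on}$;*

*(b) for any fleet, $\mathbb E L^\star\le(2^M+M)\,V^{\rm on}$;*

*(c) for one truck without overtaking, $\mathbb E L^\star\le F_{M+2}\,V^{\rm on}$.*

We first show that foresight is worth no more than the online value of standing in each market as soon as it can be reached, summed over markets. We then bound that sum.

### 4.1 The value of foresight

For prices $\lambda\ge0$, let $W_\lambda(m,t)$ be the optimal online value of a lone truck in state $(m,t)$ with rewards $r_i-\lambda_i$. Define the *surplus* of load $i$ by
$$s_i^\lambda=\big(r_i-\lambda_i+W_\lambda(\delta_i,e_i)-W_\lambda(o_i,i+1)\big)_+.$$
The Bellman recursion reads
$$W_\lambda(m,t)=\sum_{i\ge t:\ o_i=m}p_is_i^\lambda.\tag{3}$$
Thus $W_\lambda$ is nonnegative and nonincreasing in $t$. Write $W$ and $s_i$ for the case $\lambda=0$. Prices only lower rewards, so $W_\lambda\le W$. Put
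$$w=\max_kW(x_k)\le V^{\rm on}.$$

If load $i$ is served from state $(o_i,\tau)$, then $\tau\le i$, and so
$$r_i-\lambda_i-s_i^\lambda\le W_\lambda(o_i,\tau)-W_\lambda(\delta_i,e_i).$$
Summing along a feasible chain $C$ from $x_k$ to a state $y$ gives
$$\sum_{i\in C}(r_i-\lambda_i-s^\lambda_i)+W_\lambda(y)\le W_\lambda(x_k).\tag{4}$$

Let $\sigma_m$ be the earliest time at which a feasible chain of tendered loads, possibly empty, leaves some truck idle in $m$. Set $\sigma_m=N+1$ if there is no such chain. Call load $i$ *live* if $\sigma_{o_i}\le i$. Every load in a chain of $\mathcal C_k(\xi)$ is live.

Since $e_j>j$, the numbers $\min\{\sigma_m,i+1\}$ depend only on $\xi_1,\dots,\xi_{i-1}$. In particular, so does the event that $i$ is live. Define
$$Q=\mathbb E\sum_mW(m,\sigma_m).$$

**Lemma 2 (Foresight).** $\mathbb EL^\star\le\bar L+Q$.

*Proof.* Fix $\lambda\ge0$, and use the prices $\mu_i=\lambda_i+s_i^\lambda\mathbf 1\{i\text{ live}\}$ in (1). By (4), the maximum for truck $k$ is at most $W_\lambda(x_k)$. Liveness of $i$ is independent of $\xi_i$. Taking expectations and using (3),
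$$
\mathbb EL^\star\le\bar L(\lambda)+\mathbb E\sum_{i\text{ live}}p_is_i^\lambda=\bar L(\lambda)+\mathbb E\sum_mW_\lambda(m,\sigma_m)\le\bar L(\lambda)+Q.
$$
Now minimize over $\lambda$. ∎

### 4.2 Growth from market to market

**Lemma 3 (Doubling).** $Q\le(2^M-1)w$.

*Proof.* List the markets as $m_1,\dots,m_M$ in nondecreasing order of $\sigma$, breaking ties by a fixed order. This list is random. Put
$$X_j=W(m_j,\sigma_{m_j}),\qquad Y_j=\sum_{i\text{ live}:\ o_i=m_j}\xi_is_i.$$

*Step 1 (equal means).* By (3), $X_j$ is the same sum as $Y_j$ with $p_i$ in place of $\xi_i$. The event $\{i\text{ live},\ o_i=m_j\}$ is determined by the numbers $\min\{\sigma_m,i+1\}$, so it is independent of $\xi_i$. Hence $\mathbb EY_j=\mathbb EX_j$.

*Step 2 (reaching $m_j$).* We claim that
$$X_j\le w+\sum_{l<j}Y_l.$$
If $\sigma_{m_j}=N+1$, then $X_j=0$. Otherwise, take a feasible chain $C$ of tendered loads that ends in state $(m_j,\sigma_{m_j})$. Since $r_i\ge0$, inequality (4) gives $X_j\le w+\sum_{i\in C}s_i$. Each $i\in C$ satisfies $\sigma_{o_i}\le i<\sigma_{m_j}$. So $i$ is live and its origin precedes $m_j$ in the list. This proves the claim.

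*Step 3 (recursion).* Let $T_j=w+\sum_{l\le j}\mathbb EX_l$. Steps 1 and 2 give $\mathbb EX_j\le T_{j-1}$, so $T_j\le2T_{j-1}$. Since $T_0=w$, we obtain $w+Q=T_M\le2^Mw$. ∎

**Lemma 4 (Fibonacci growth).** *For one truck without overtaking, $Q\le(F_{M+2}-1)w$.*

*Proof.* After discarding loads tendered before the truck is available, assume that it starts in state $(m_1,1)$.

*Step 1 (discoveries).* A market $m\ne m_1$ is *discovered* by the first tendered live load $i$ with destination $m$. Without overtaking, $\sigma_m=e_i$. Let $d_1=0$, and let $d_2<d_3<\cdots$ be the discovering loads, with destinations $m_2,m_3,\dots$. If the discoveries end before index $j$, set $d_j=N$ and read every term involving $m_j$ as zero.

For $t\ge d_l$, define the value remaining in $m_l$ after load $t$:
$$\phi_l(t)=W\big(m_l,\max\{\sigma_{m_l},t+1\}\big).$$
Let $S_j$ and $H_j$ be the sum and the maximum of $\phi_l(d_j)$ over $l\le j$. Then $S_1=H_1=w$. Also $W(m_j,\sigma_{m_j})=\phi_j(d_j)\le H_j$, so $Q\le\sum_j\mathbb EH_j$.

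*Step 2 (value used between discoveries).* Fix $j\ge2$. Let $S'$ and $H'$ be the sum and the maximum of $\phi_l(d_j)$ over $l<j$. Let $J=s_{d_j}$ if $m_j$ exists, and $J=0$ otherwise.

Every live load $i\le d_j$ has its origin among $m_1,\dots,m_{j-1}$. By (3),
$$S_{j-1}-S'=\sum_ip_is_i\,\mathbf 1\{i\text{ live},\ d_{j-1}<i\le d_j\}.$$
The indicator depends only on $\xi_1,\dots,\xi_{i-1}$. Replacing $p_i$ by $\xi_i$ therefore preserves the expectation, and the resulting sum is at least $J$. Hence
$$\mathbb E[S'+J]\le\mathbb ES_{j-1}.\tag{5}$$

*Step 3 (value of the new market).* If $i=d_j$ discovers $m_j$, then $r_i\ge0$ gives
$$\phi_j(d_j)=W(\delta_i,e_i)\le W(o_i,i+1)+s_i\le H'+J.$$
The bound $\phi_j(d_j)\le H'+J$ is trivial if there is no discovery. We also have $H'\le S'$ and $H'\le H_{j-1}$. Therefore
$$H_j\le S'+J,\qquad S_j\le(S'+J)+H_{j-1}.$$

*Step 4 (recursion).* By (5),
$$\mathbb EH_j\le\mathbb ES_{j-1},\qquad \mathbb ES_j\le\mathbb ES_{j-1}+\mathbb EH_{j-1}.$$
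Induction gives $\mathbb EH_j\le F_jw$ and $\mathbb ES_j\le F_{j+1}w$. Finally, $F_1+\dots+F_M=F_{M+2}-1$. ∎

*Proof of Theorem 2.* For one truck, $\bar L\le\bar L(0)=w=V^{\rm on}$. Lemma 2 then gives (a) with Lemma 3, and (c) with Lemma 4. For a fleet, Lemmas 2 and 3 and Theorem 1 give
$$\mathbb EL^\star\le(M+1)V^{\rm on}+(2^M-1)V^{\rm on}.\qquad∎$$

**Remark 1 (The exponent counts empty markets).** Suppose $n$ markets hold an idle truck at time 1. In Lemma 3 we then have $X_j\le w$ for $j\le n$, so $T_n\le(n+1)w$. The fleet bound improves to $(n+1)2^{M-n}+M$. It is $2M+1$ when every market is occupied.

## 5 Limits of Hindsight Certificates

**Theorem 3 (Matching lower bounds).** *Over one-truck instances with $V^{\rm on}>0$, the supremum of $\mathbb EV^\star/V^{\rm on}$ is:*

*(a) $2^M$, for clock-free instances on $M$ markets;*

*(b) $F_{M+2}$, for clock-free instances on $M$ markets without overtaking, even if all occupation times are equal;*

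*(c) infinite, on two markets with 11/14/10 clocks.*

Every hindsight bound is at least $V^\star(\xi)$, so these limits hold however the bound is computed.

### 5.1 Adding two ratios

Call a clock-free one-truck instance a *game*. We describe games in real time. For a game $G$, write $\mathrm{on}(G)=V^{\rm on}$ and $\mathrm{off}(G)=\mathbb EV^\star$, and let $R(G)$ be the sum of all its rewards.

Take games $G'$ and $G''$, each with online value 1, that start in markets $v'$ and $v''$. They may share markets. Let $u$ be a new market, and let $0<\varepsilon<1$. Define a game $G$ that starts in $u$ and has four consecutive parts:

1. A *sure load* $u\to v''$, with probability 1 and reward 0.
2. A *gate load* $u\to v'$, with probability $\varepsilon$ and reward 0.
3. A copy of $G'$ with rewards divided by $\varepsilon$, beginning after the gate's completion time.
4. A copy of $G''$, beginning after all earlier completion times.

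**Lemma 5 (Gate).** *Suppose that either (i) the sure load completes after the last tender of $G'$, or (ii) $v''$ is not a market of $G'$. Then*
$$\mathrm{on}(G)\le1+\varepsilon R(G''),\qquad\mathrm{off}(G)\ge\mathrm{off}(G')+(1-\varepsilon)\,\mathrm{off}(G'').$$

*Proof.* *Step 1 (accepting the sure load).* Under (i), the truck is busy throughout the tenders of $G'$. Under (ii), it stands in a market from which no load of $G'$ departs. In both cases it plays only $G''$, and earns at most 1 in expectation.

*Step 2 (rejecting it).* If the truck does not then take the gate load, it stays in $u$ and earns nothing. If it does, it earns at most $1/\varepsilon$ in expectation from $G'$. It earns at most $R(G'')$ afterwards, wherever $G'$ leaves it. Its expected total is at most $\varepsilon(1/\varepsilon+R(G''))$.

*Step 3 (hindsight).* If the gate load is tendered, take it and play $G'$ optimally. Otherwise take the sure load and play $G''$ optimally. ∎

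*Proof of Theorem 3(a) and (b).* The upper bounds are in Theorem 2. Let $\rho_M$ be the supremum of $\mathrm{off}/\mathrm{on}$ over games on $M$ markets. Let $\kappa_M$ be the same supremum over games whose occupation times all equal 1. Scaling rewards lets us normalize online values to 1.

*Step 1 (one market).* Offer a sure load of reward 1 at time 0. At time $1/2$, offer a load of reward $1/\varepsilon$ with probability $\varepsilon$. Both last one time unit. The online value is 1 and the hindsight value is $2-\varepsilon$. So $\rho_1\ge\kappa_1\ge2$.

*Step 2 (with overtaking).* Take $G'=G''$, on the same $M-1$ markets, and make the sure load slow enough for (i). Keep these games fixed and let $\varepsilon\to0$. Lemma 5 gives $\rho_M\ge2\rho_{M-1}$, which proves (a).

*Step 3 (equal times, $M\ge3$).* Take $G''$ on $M-1$ markets. Take $G'$ on the $M-2$ markets of $G''$ other than $v''$. Give both new loads occupation time 1. Condition (ii) holds, so $\kappa_M\ge\kappa_{M-1}+\kappa_{M-2}$.

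*Step 4 (equal times, $M=2$).* Take $G''$ on one market. Replace parts 2 and 3 by a single load $u\to u$ of probability $\varepsilon$ and reward $1/\varepsilon$. Either response to the sure load has online value 1. Hindsight earns at least $1+(1-\varepsilon)\,\mathrm{off}(G'')$. So $\kappa_2\ge3$, and induction gives $\kappa_M\ge F_{M+2}$. ∎

**Remark 2 (Fleets and Poisson arrivals).** Adding trucks that become available after the last tender gives the lower bound $2^M$ for every $K$. If all trucks must start idle together, place them in a new market with one sure load into the game. This gives $2^{M-1}$.

The lower bounds also hold for time-varying Poisson arrivals. Replace each potential load by a burst short enough that the truck can take at most one load from it. Choose the rate so that the burst is nonempty with probability $p_i$. Both values are continuous in the $p_i$, so sure loads can be approximated.

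### 5.2 A kernel with fair coins

The extremal games use rare events. The next example shows that the certificate can also fail on almost every run.

**Kernel (ladder).** There are hubs $h_1,\dots,h_{n+1}$, and each of the first $n$ hubs has $b-1$ side markets. The truck starts in $h_1$.

Stage $j$ first offers a sure load from $h_j$ to each of its side markets. After these complete, each of the stage's $b$ markets offers one load to $h_{j+1}$ with probability $1/2$. The next stage begins after those complete. A final sure load inside $h_{n+1}$ pays 1, and all other loads pay 0.

*Check 1 (online).* In each stage the truck chooses its market before the coins are tossed. So $V^{\rm on}=2^{-n}$.

*Check 2 (hindsight).* One successful coin per stage suffices. So $\mathbb EV^\star=(1-2^{-b})^n$.

*Check 3 (conclude).* For $b=2$, the ratio is $(3/2)^n$ on $2n+1$ markets. For $b=n=10$, every policy, including the optimal one, earns 0 against a hindsight optimum of 1 on more than 98% of runs.

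### 5.3 Clocks

*Proof of Theorem 3(c).* *Step 1 (instance).* A rested truck stands in market $A$ at time 0. For $j=1,\dots,n$, define the following loads, with times in hours.

| load | lane | pickup | driving | delivery | probability | reward |
|---|---|---|---|---|---|---|
| $a_j$ | $A\to B$ | $0$ | $2-j/n$ | $2+j/n$ | $1$ | $0$ |
| $b_j$ | $B\to A$ | $2+j/n$ | $9+j/n$ | $11+2j/n$ | $\varepsilon$ | $1$ |

Pickup and delivery times are fixed appointments. All the $a_j$ are revealed before any $b_j$.

*Step 2 (feasible chains).* Consider serving $a_j$ and then $b_i$. The pickup appointment requires $j\le i$. No 10-hour rest fits, so the drive clock requires $11+(i-j)/n\le11$, that is, $i\le j$. The duty clock is slack. So the pair is feasible iff $i=j$.

*Step 3 (values).* A policy chooses $j$ before it sees any return load, so $V^{\rm on}=\varepsilon$. Hindsight earns $1-(1-\varepsilon)^n$. The ratio tends to $n$ as $\varepsilon\to0$, and $n$ is arbitrary. ∎

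## 6 Limits of the Relaxation

We now show that the factor $M+1$ in Theorem 1 is nearly best possible, even with no uncertainty.

**Theorem 4 (Coupling slack).** *If $M-1$ is a prime power, there is a deterministic instance on $M$ markets with 11/14/10 clocks such that $V^\star=1$ and $L^\star=\bar L=M-1$.*

**Lemma 6 (Two clocks encode a hypergraph).** *Let $M\ge2$. Let a hypergraph have parts $P_0,\dots,P_{M-1}$, with each edge containing exactly one vertex of each part. One can construct in polynomial time a deterministic instance on $M$ markets with 11/14/10 clocks in which $V^\star$ is the matching number and $L^\star$ is the fractional matching number.*

*Proof.* *Step 1 (codes).* Number the vertices $1,\dots,n$. For a vertex $v$ and an edge $f$, put
$$c(v)=\frac{2^{v-n-1}}{M+1},\qquad c(f)=-\sum_{v\in f}c(v).$$
Each code has absolute value below $1/(M+1)$. Give each vertex or edge $z$ the times
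$$\mathrm{drive}(z)=\frac{11}{M+1}+c(z),\qquad\mathrm{duty}(z)=\frac{14}{M+1}-c(z).$$
Then $0<\mathrm{drive}(z)<\mathrm{duty}(z)$. The difference is loading time.

*Step 2 (instance).* The markets are the integers modulo $M$.

- Each $v\in P_0$ is a truck in market 0. Its shift begins at time 0, and it becomes available once it has used $\mathrm{drive}(v)$ and $\mathrm{duty}(v)$.
- Each edge is a load $0\to1$.
- Each $v\in P_j$ with $j\ge1$ is a load $j\to j+1$.

Loads leaving market $M-1$ pay 1, and the others pay 0. All loads are tendered in advance, in order of origin $0,\dots,M-1$, and must be carried within the window $[0,14]$. A chain therefore goes around the markets at most once, and Assumption 1 holds.

*Step 3 (paying chains).* A paying chain consists of a truck $v_0$, an edge $f$, and vertices $v_j\in P_j$ for $j\ge1$. Put $\Delta=c(f)+\sum_{j=0}^{M-1}c(v_j)$, so that $|\Delta|<1$. The shift uses $11+\Delta$ hours of driving and $14-\Delta$ hours of duty. No rest fits in the window, so the chain is feasible iff $\Delta=0$. Binary expansions are unique, so this holds iff $f=\{v_0,\dots,v_{M-1}\}$.

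*Step 4 (values).* Paying chains thus correspond to edges. Each vertex is a truck or a load, with capacity 1, and the capacities of the edge loads are redundant. Hence $V^\star$ is the matching number, and (2) is the fractional matching program. ∎

*Proof of Theorem 4.* Let $\mathbb F$ be the field with $M-1$ elements. Take $P_0=\mathbb F$, and one further part $\{x\}\times\mathbb F$ for each $x\in\mathbb F$. For each $a,b\in\mathbb F$, form the edge
$$\{a\}\cup\{(x,ax+b):x\in\mathbb F\}.$$
Two lines share either a slope or a point, so the matching number is 1. Each vertex lies in $M-1$ of the $(M-1)^2$ edges. Uniform weights therefore give a fractional matching of value $M-1$, which is optimal because $|P_0|=M-1$. Apply Lemma 6. ∎

For $M=3$, this gives ratio 2 with two trucks and eight loads. For general $M$, use the largest prime below $M$. Together with Theorem 1 and the prime number theorem, this shows that the worst-case coupling slack is $(1+o(1))M$.

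**Remark 3 (Computation).** Lee et al. (2024, Theorem 1.1) prove the following. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and all large $k$, no polynomial-time algorithm approximates $k$-dimensional matching within a factor $k/(12+\varepsilon)$. By Lemma 6, the same holds for bid acceptance with $k=M$. So no other bound can give a polynomial-time policy a certified factor that is sublinear in $M$.

## 7 Discussion

**Two sources of looseness.** The hindsight ratio factors as
$$\frac{\mathbb EL^\star}{V^{\rm on}}=\frac{\mathbb EL^\star}{\mathbb EV^\star}\cdot\frac{\mathbb EV^\star}{V^{\rm on}}.$$
Stronger constraints between trucks affect only the first factor, which is at most $M+1$. The second can approach $2^M$ without clocks and is unbounded with them. A low certificate shared by several good policies does not show which factor is responsible.

**Reporting both bounds.** Both $\mathbb EL^\star$ and $\bar L$ bound $V^{\rm on}$, so one can report the smaller. On every one-truck instance of §5, the causal bound certifies the optimal policy at 100%. It does require a demand model, and it certifies expected profit rather than a single run.

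## 8 Limitations

The upper bounds use independent tenders and nonnegative rewards. They do not cover loss-making moves or the signed terminal values of FreightBidBench. Theorem 1 also needs Assumption 1, which a simulator that inserts rests by a fixed rule may violate. With clocks, computing the solo rules may be expensive.

The lower bounds are worst-case statements, and we make no claim about which factor dominates on the benchmark. The extremal games have exponentially many loads and a very wide range of rewards. They begin with empty markets, so they do not conflict with the subcritical fluid theorem of Chandrasekaran (2026a). Lemma 6 uses finely specified times.

Two additive gaps remain: the term $M$ in the fleet bound $2^M+M$, and the interval from $M-1$ to $M+1$ for the coupling slack.

## 9 Conclusion

For a relocating truck, each additional market doubles the worst-case value of foresight. The growth slows to the Fibonacci rate when loads cannot overtake, and HOS clocks remove any finite limit. These ratios cap what any hindsight certificate can guarantee. Against the causal Lagrangian bound, an online policy achieves a factor $M+1$ for every fleet size and horizon, and the leading term is optimal.
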